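# Exact Isoline Tracking from the Inside in Hölder Fields with Static Concentration Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar vehicle reads an unknown steady scalar field at its own position and has to follow a given isoline. The guarantees for reactive controllers that we know of need a smooth field without critical points in the region of operation. We remove both requirements for a vehicle that starts in a bounded region above the desired level. Our controller is static: the heading is a function of the concentration error that diverges at zero. With exact readings, it drives the error to zero in *every continuous field*, under any unknown time-varying current that is uniformly slower than the vehicle. If the region has a Lipschitz boundary, the limit set of the path is a whole component of that boundary. One fixed controller achieves the same in *all Hölder fields*, whose isolines may be fractal, and we find the exact threshold for power laws. For a smooth regular isoline and no current, a logarithmic controller converges exponentially at any positive gain. A finite-gain variant tolerates sensor noise and moderate currents when the boundary is a single such curve. Exact tracking in Hölder fields extends to Dubins vehicles with no prescribed limit on the turning rate.

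**Keywords:** Isoline tracking, nonsmooth field, static output feedback, turning number.

## 1 Introduction

In isoline tracking, a mobile sensor must find and patrol the curve on which an unknown field takes a prescribed value. The edge of an oil spill, a pollutant cloud and a depth contour are typical targets (Matveev et al. 2015, Mellucci et al. 2019). Such fields may have many local extrema and may be irregular at small scales.

If the gradient is available, it can be used to build a guiding vector field (Kapitanyuk et al. 2018). If it is not, a formation of vehicles can estimate it (Zhang and Leonard 2010). Either approach presumes that the gradient exists and is informative.

A single vehicle with point-wise readings calls for a gradient-free method. Baronov and Baillieul (2007) prove local convergence of a PD controller in a radial harmonic field. The sliding mode controller of Matveev et al. (2012) tracks exactly with a bounded turning rate, and later work treats unsteady fields and moving media (Matveev et al. 2015, 2024). Dong and You (2020) introduce a PI-like controller. They obtain exact tracking locally in circular fields and a local error bound in general smooth fields, where they regard exact tracking as impossible. As far as we know, every convergence proof for general fields in this line of work needs a smooth field whose gradient does not vanish in the zone of operation; see, e.g., Assumptions 4.1 and 4.2 of Matveev et al. (2015). The restriction is real, since a dip in the field can trap the vehicle (Remark 2).

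This paper shows that neither smoothness nor a nonvanishing gradient is needed once the vehicle is in a bounded component $U$ of the region above the desired level. We set the heading to $\Phi(\varepsilon)$, where $\varepsilon$ is the concentration error and $|\Phi(\varepsilon)|\to\infty$ as $\varepsilon\downarrow0$. For steady fields we prove the following.

- In every continuous field the error tends to zero, from every point of $U$ and under every current uniformly slower than the vehicle (Proposition 1).
- If $U$ has a Lipschitz boundary, the limit set of the path is a whole component of $\partial U$. With $\Phi=-\exp(1/\varepsilon)$, this holds in every Hölder field with no condition on $\partial U$. This is our main result (Proposition 2). The law $\Phi=-\varepsilon^{-q}$ works for all fields of Hölder exponent $H$ if and only if $qH\ge1$ (Proposition 3).
- For a $C^1$ field that is $C^2$ and regular near $\partial U$, and no current, the turning rate $k\dot\varepsilon/\varepsilon$ gives exponential convergence for every $k>0$ (Proposition 4).
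- If $\partial U$ is a single regular $C^2$ curve, a finite-gain variant tolerates small additive noise and a moderate current (Proposition 5).

The first three statements assume exact readings. Unlike Matveev et al., we impose no prescribed bound on the turning rate and do not treat deforming fields. The start inside $U$ cannot be dispensed with (Remark 1).

The mechanism is topological. A simple loop turns the heading by $\pm2\pi$ (Hopf 1935), whereas $\Phi(\varepsilon)$ returns to its initial value. Hence the vehicle can never close a loop. Counting turns to escape from traps is the idea of the Pledge algorithm for mazes (Abelson and diSessa 1981), whose tolerance of compass errors was shown by Kamphans and Langetepe (2004). Curves whose direction is given by a scalar field are the "altimeter-compass" rays of Miller and Sheffield (2016), and Scheinker and Krstić (2014) place the measurement in a phase for extremum seeking. Our contribution is the singular heading law and the proof that it tracks whole contours.

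Section 2 states the problem and Section 3 gives the controller. Sections 4 and 5 treat nonsmooth fields and smooth isolines, respectively. Section 6 covers other vehicles, Section 7 concludes, and the Appendix proves the main result.

## 2 Problem Formulation

Let $F:\mathbb R^2\to\mathbb R$ be an unknown continuous field and $s_d$ the desired level. Write $\varepsilon(p)=F(p)-s_d$ and $\varepsilon(t)=\varepsilon(p(t))$. The vehicle obeys

$$
\dot p=v\,h(\theta)+w(t),\qquad h(\theta)=[\cos\theta,\ \sin\theta]',\qquad \|w(t)\|\le\bar w<v, \tag{1}
$$

where the current $w$ is continuous and unknown. The input is $\theta$ for a single-integrator vehicle and $\omega=\dot\theta$ for a Dubins vehicle. The position is not measured.

**Assumption 1.** The initial position lies in a bounded connected component $U$ of $\{F>s_d\}$.

If $F<s_d$ outside a bounded set, this only says that the first reading exceeds $s_d$. Note that $\varepsilon=0$ on $\partial U$.

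Exactly one component of $\mathbb R^2\setminus U$ is unbounded, and we call the others *holes*. For each component $K$, we call $\partial K$ a *contour*. It is the *outer contour* if $K$ is unbounded. Every contour is a nonempty subset of $\partial U$. Thus every component meets $\overline U$, and so $\mathbb R^2\setminus K$ is connected for each $K$.

Let $\Lambda$ be the set of limit points of $p(t)$ as $t$ tends to the end of its interval of existence. The objective is that

$$
p(t)\text{ exists for all }t\ge0,\qquad \varepsilon(t)\to0,\qquad \Lambda\text{ is a contour}. \tag{2}
$$

Since $\Lambda$ is connected, it is then a whole component of $\partial U$, and the vehicle returns arbitrarily close to each of its points at arbitrarily late times. If $U$ has no holes, then $\Lambda=\partial U$. Otherwise (2) allows the contour of a hole, which in a degenerate field may be a single point.

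**Remark 1.** Neither $\bar w<v$ nor the start inside $U$ can be dropped. A constant current of speed $v$ makes $w'p(t)$ nondecreasing, which rules out patrolling a closed curve.

Next, let $\bar w>0$ and let $F$ be a constant below $s_d$ outside the disc $\|p\|\le R$. Until it reaches the disc, any deterministic controller that does not measure position produces a path $p(0)+p_*(t)+tw$, with $p_*$ independent of $p(0)$ and of the constant current $w$. Reaching the disc at a time in $(j-1,j]$ requires $j\ge(\|p(0)\|-R)/(2v)$ and confines $w$ to a disc of radius $(R+2v)/j$. For a distant $p(0)$, the total area of these discs is less than $\pi\bar w^2$. So some admissible current keeps the vehicle away forever.

## 3 Controller Design for Single-Integrator Vehicles

Choose $\Phi\in C^1(0,\infty)$ with $|\Phi(\varepsilon)|\to\infty$ as $\varepsilon\downarrow0$, and set

$$
\theta(t)=\theta_0+\Phi(\varepsilon(t))+d(t). \tag{3}
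$$

Here $\theta_0$ is an arbitrary constant, so the heading reference need not be calibrated. The term $d$ is a continuous steering error with

$$
|d(t)|\le\bar d,\qquad \beta:=\bar d+\arcsin(\bar w/v)<\pi/2. \tag{4}
$$

For $d=0$, condition (4) is just $\bar w<v$.

A *run* is a $C^1$ path $p:[0,T)\to U$ satisfying (1), (3) and (4), such that either $T=\infty$ or $p(t)$ tends to a point of $\partial U$ as $t\to T$. By Peano's theorem, a run starts from every point of $U$ and every maximal solution is a run. Solutions need not be unique, and our results hold for all of them.

Put $\Theta(p)=\theta_0+\Phi(\varepsilon(p))$ and $v_-=v-\bar w$. The current deflects the velocity by at most $\arcsin(\bar w/v)$. Hence $\dot p$ has a continuous argument $\chi(t)$ with

$$
|\chi(t)-\Theta(p(t))|\le\beta,\qquad v_-\le\|\dot p(t)\|\le2v. \tag{5}
$$

**Remark 2.** The P-like controller of Dong and You (2020) is $\dot\theta=c_1\dot\varepsilon+c_1c_3\tanh(\varepsilon/c_4)$. Its first term integrates to (3) with a linear $\Phi$. We discard the second term because it creates traps.

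To see this, take $F=f(r)$ in polar coordinates and let $\phi$ be the angle from the radial direction to the heading. For $w=0$, we have $\dot r=v\cos\phi$ and $\dot\phi=\dot\theta-v\sin\phi/r$. If $c_1c_3\tanh((f(r_*)-s_d)/c_4)=v/r_*$ and $f'(r_*)>0$, then $(r_*,\pi/2)$ is an equilibrium whose Jacobian has negative trace and positive determinant. So, whatever the gains, some smooth field has an attracting circle inside $U$.

## 4 The Isoline Tracking in Nonsmooth Fields

### 4.1 Convergence in every continuous field

**Proposition 1.** *Under Assumption 1, every run is injective and $\varepsilon(t)\to0$ as $t\to T$. If $F$ is locally Lipschitz and $0<\delta<\varepsilon(0)$, then the first time $T_\delta$ at which $\varepsilon=\delta$ satisfies*

$$
T_\delta\le\frac1{2v_-\cos\beta}\Big(P+\int_{U\cap\{\varepsilon>\delta\}}|\Phi'(\varepsilon)|\,\|\nabla F\|\,dp\Big), \tag{6}
$$

*where $P$ is the perimeter of the convex hull of $U$.*

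No lower bound on the gradient enters (6). If $\Phi=k\ln\varepsilon$ with $k>0$ and the level sets in $U$ have length at most $\bar L$, the coarea formula bounds the integral by $k\bar L\ln(\max_U\varepsilon/\delta)$.

We need two lemmas. In both, $W\subset\mathbb R^2$ is open and $\Theta:W\to\mathbb R$ is any continuous function. A piecewise $C^1$ path in $W$ is *admissible* if $h(\Theta(p))'\dot p>0$ everywhere, including for the one-sided derivatives at corners.

We use Hopf's theorem in the following form. Along a simple closed, piecewise regular $C^1$ curve with exterior angles in $(-\pi,\pi)$, the total change of the tangent angle, including the exterior angles, is $\pm2\pi$.

**Lemma 1.** *Every admissible path is injective.*

**Proof.** We may assume that the parameter interval is compact. Near each $t_0$, the function $h(\Theta(p(t_0)))'p(t)$ is strictly increasing. Hence the pairs $s<t$ with $p(s)=p(t)$ form a compact set. If it is nonempty, a pair minimizing $t-s$ gives a simple closed curve.

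Write the tangent angle of this curve as $\Theta(p)+\delta$, with $\delta$ piecewise continuous and $|\delta|<\pi/2$. The jumps of $\delta$, including the one at the base point, lie in $(-\pi,\pi)$, so they are the exterior angles. Both $\Theta(p)$ and $\delta$ return to their initial values after one circuit. The total turning is therefore zero, which contradicts Hopf's theorem. ∎

**Lemma 2.** *A $C^1$ path $p:[0,\infty)\to W$ satisfying (5) with $\beta<\pi/2$ has no limit point in $W$ as $t\to\infty$.*

**Proof.** Fix $x\in W$ and put $\eta=(\pi/2-\beta)/4$. Choose a closed disc $B\subset W$ with centre $x$ and radius $\rho$ on which $|\Theta-\Theta(x)|\le\eta$. Let $B'$ be the concentric disc of radius $\rho'$, where $0<2\rho'\le(\rho-\rho')\sin\eta$.

Suppose that $p(t_0)\in B'$. While the path is in $B$, its velocity is within the angle $\beta+\eta$ of $h(\Theta(x))$. So it reaches $\partial B$ at a first time $t_1>t_0$. The vector $p(t_1)-p(t_0)$ lies in the same cone and has length at least $\rho-\rho'$.

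If $p(t_2)\in B'$ for some $t_2>t_1$, then $p(t_1)-p(t_2)$ is within the angle $\beta+2\eta$ of $h(\Theta(x))$. Since $\beta+3\eta<\pi/2$, the segment from $p(t_2)$ to $p(t_1)$ is admissible. Appending it to $p|_{[t_1,t_2]}$ contradicts Lemma 1. Thus the path does not visit $B'$ after $t_1$. ∎

**Proof of Proposition 1.** Runs are admissible by (5), hence injective. If $T<\infty$, then $\varepsilon\to0$ by the definition of a run. If $T=\infty$, then Lemma 2 and the boundedness of $U$ give $\operatorname{dist}(p(t),\partial U)\to0$, and again $\varepsilon\to0$.

For (6), let $\Theta_\delta$ equal $\Theta$ on $U\cap\{\varepsilon>\delta\}$ and $\theta_0+\Phi(\delta)$ elsewhere. The vector field $X=h(\Theta_\delta)$ is Lipschitz on $\mathbb R^2$, and $|\operatorname{curl}X|\le\|\nabla\Theta_\delta\|$.

Let $D$ be the convex hull of $U$. Prolong $p|_{[0,T_\delta]}$ forward and backward along integral curves of $X$ until they first meet $\partial D$. They do so by Lemma 2, applied to $\Theta_\delta$ and $\Theta_\delta+\pi$. The resulting arc $\gamma$ is simple by Lemma 1, so it divides $D$ into two Jordan domains $D_1,D_2$. Green's theorem gives

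$$
v_-T_\delta\cos\beta\le\int_\gamma X'\,dp\le\int_{D_i}\|\nabla\Theta_\delta\|+\operatorname{length}(\partial D_i\cap\partial D),\qquad i=1,2.
$$

Adding the two inequalities yields (6). ∎

### 4.2 Tracking a whole contour

Proposition 1 leaves open that the vehicle converges to a small part of a contour, for instance to the tip of a spiral inlet. To exclude this, define for large $y$ the nonincreasing function

$$
r(y)=\inf\{\operatorname{dist}(p,\partial U):\ p\in U,\ |\Phi(\varepsilon(p))|\le y\}.
$$

**Assumption 2.** At least one of the following holds.

(a) No component of $\mathbb R^2\setminus U$ is a single point. Moreover, there is an $m$ such that any two points of the same component can be joined within it by a polygonal line with at most $m$ edges.

(b) $\int^\infty r(y)\,dy=\infty$.

Condition (a) does not involve $\Phi$. By compactness it holds for every Lipschitz domain $U$, whose complement is locally star-shaped. In particular, it holds if $F$ is $C^1$ near $\partial U$ and $\nabla F\ne0$ on $\partial U$. Condition (b) places no restriction on the shape of $\partial U$.

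**Proposition 2.** *Under Assumptions 1 and 2, every run achieves the objective (2). In particular, the single controller $\Phi(\varepsilon)=-\exp(1/\varepsilon)$ achieves (2) under Assumption 1 in every locally Hölder continuous field.*

**Proof.** The first claim is proved in the Appendix. If $F$ has Hölder exponent $H\in(0,1]$ and constant $M$ on $\overline U$, then

$$
\operatorname{dist}(p,\partial U)\ge(\varepsilon(p)/M)^{1/H},\qquad p\in U. \tag{7}
$$

For the stated $\Phi$, this gives $r(y)\ge(M\ln y)^{-1/H}$, so Assumption 2(b) holds. ∎

This controller knows neither $H$ nor $M$. For example, let $\varepsilon$ be the signed distance to an arbitrary Jordan curve, positive inside. Then $\Lambda$ is the whole curve, even if it is nowhere differentiable or has positive area.

For power laws, the growth required by Assumption 2(b) is exact.

**Proposition 3.** *Let $\Phi(\varepsilon)=-\varepsilon^{-q}$ with $q>0$, and let $H\in(0,1]$. Every run in every $H$-Hölder field satisfying Assumption 1 achieves (2) if and only if $qH\ge1$.*

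**Proof.** By (7), $r(y)\ge M^{-1/H}y^{-1/(qH)}$. So Proposition 2 applies when $qH\ge1$.

Let $qH<1$ and $\mu=1/(qH)-1>0$. Identify $\mathbb R^2$ with $\mathbb C$ and define, for $u\ge1$,

$$
z(u)=u^{-\mu}e^{-iu},\qquad f(u)=\big(u+\pi/2+\arctan(\mu/u)\big)^{-1/q}.
$$

Direct differentiation shows that $\Phi(f(u))$ is an argument of $dz/du$. Also $f(u)\le u^{-(\mu+1)H}$. There are constants $c,C>0$ such that, for $u<\tilde u$,

$$
|z(u)|-|z(\tilde u)|\ge c\,u^{-\mu-1}\min\{\tilde u-u,1\},\qquad |f(u)-f(\tilde u)|\le C\,u^{-(\mu+1)H}\min\{\tilde u-u,1\}.
$$

Thus $|f(u)-f(\tilde u)|\le M|z(u)-z(\tilde u)|^H$ for all large $M$. The McShane extension

$$
\varepsilon(p)=\sup_{u\ge1}\big(f(u)-M|p-z(u)|^H\big)
$$

is then $H$-Hölder and equals $f(u)$ at $z(u)$. The set $U=\{\varepsilon>0\}$ is a union of discs with centres $z(u)$ and radii at most $M^{-1/H}u^{-\mu-1}$, so it is bounded and connected. The spiral $z$, traversed at speed $v$, is a run with $w=0$, $d=\theta_0=0$ and $\Lambda=\{0\}$.

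Finally, $|z(u)+z(\tilde u)|\ge\min\{c,1\}u^{-\mu-1}$ for all $u,\tilde u\ge1$. For $|u-\tilde u|\ge1$ this follows by comparing moduli, and otherwise the two vectors make an acute angle. For large $M$, the set $U$ therefore misses the opposite spiral $-z$ and the origin. The component of $\mathbb R^2\setminus U$ containing $0$ has more than one point, and hence so does its boundary. Thus $\Lambda$ is not a contour. ∎

## 5 The Isoline Tracking for Smooth Isolines

Smoothness near the isoline yields rates and robustness. Critical points elsewhere in $U$ remain unrestricted.

**Assumption 3.** $F$ is $C^2$ near $\partial U$, and $\nabla F\neq0$ on $\partial U$.

Near $\partial U$, let $\mathbf n=\nabla F/\|\nabla F\|$ and let $J$ be the rotation by $\pi/2$. Let $\tau(t)$ be a continuous argument of $J\mathbf n$ along the path, so that $\dot\tau$ is bounded. The tangent $J\mathbf n$ points clockwise on the outer contour and counter-clockwise on the contour of a hole. We will use the identity

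$$
h(\tau+\phi)=\cos\phi\,J\mathbf n-\sin\phi\,\mathbf n. \tag{8}
$$

### 5.1 The logarithmic controller

Differentiating (3) with $\Phi=k\ln\varepsilon$ and $d=0$ gives a controller for the Dubins vehicle:

$$
\omega=k\,\dot\varepsilon/\varepsilon. \tag{9}
$$

**Proposition 4.** *Let Assumptions 1 and 3 hold, with $F\in C^1(U)$ and $w=0$. For every $k>0$ and every initial heading, the controller (9) achieves (2), and the vehicle circulates clockwise along a contour $\Gamma$. Moreover:*

*(a) $t^{-1}\ln\varepsilon(t)\to-2\pi v/(kL)$, where $L$ is the length of $\Gamma$.*

*(b) $\omega(t)-v\kappa(t)\to0$, where $\kappa(t)$ is the signed curvature of the clockwise curve $\Gamma$ at the point nearest to $p(t)$. In particular, $\omega$ is bounded along each trajectory.*

*(c) $\Gamma$ is the outer contour for almost every initial pose in $U\times S^1$.*

**Proof.** The quantity $\theta_0=\theta-k\ln\varepsilon$ is constant, so maximal solutions are runs. Proposition 2 gives (2). Put $\phi=\theta-\tau$ and $g=kv\|\nabla F\|/\varepsilon$. Then $g\to\infty$, and (8) gives

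$$
\omega=-g\sin\phi,\qquad \dot\phi=-g\sin\phi-\dot\tau. \tag{10}
$$

Fix a small $\eta>0$. At late times, whenever $\operatorname{dist}(\phi,\pi\mathbb Z)\ge\eta$, the angle $\phi$ moves toward the nearest even multiple of $\pi$ at a rate of at least one. Hence $\phi$ converges to a multiple of $\pi$.

(a) The nearest point of $\Gamma$ therefore eventually moves in one direction, with speed tending to $v$. As $\tau$ changes by $\pm2\pi$ per lap, $\theta(t)/t\to\pm2\pi v/L$. Since $\theta=\theta_0+k\ln\varepsilon\to-\infty$, the sign is negative. This proves (a) and shows that the motion is clockwise.

(b) We have $\dot g/g=O(1)+g\sin\phi/k=o(g)$. Differentiating the first equation of (10) gives $\dot\omega=-A(\omega-\rho)$, where

$$
A=g\cos\phi-\dot g/g,\qquad \rho=g\dot\tau\cos\phi/A=v\kappa+o(1).
$$

The function $\kappa$ is bounded and uniformly continuous. If $\cos\phi\to1$, then $A\to+\infty$, and variation of constants gives (b).

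If $\cos\phi\to-1$, then $A\to-\infty$. Should $|\omega|$ exceed $1+\sup(|\rho|+|\dot\tau|)$ at a late time, with the supremum over later times, it would keep growing. Then $\phi$ could not converge. So $\omega$ is bounded, and

$$
\omega(t)=\int_t^\infty|A(u)|\exp\Big(-\int_t^u|A|\Big)\rho(u)\,du.
$$

This again gives (b).

(c) Fix $\theta_0$. The $C^1$ vector field $X=vh(\theta_0+k\ln\varepsilon)$ has a forward complete, injective flow on $U$. Near $\partial U$, (8) gives $\operatorname{div}X=-g\cos\phi$. Clockwise motion around a hole means $\cos\phi\to-1$, so $\operatorname{div}X\to+\infty$ along such a trajectory. On the other hand, Liouville's formula gives

$$
\int_U\exp\Big(\int_0^t\operatorname{div}X(p(u))\,du\Big)\,dp(0)\le\operatorname{area}(U)\qquad\text{for all }t.
$$

By Fatou's lemma, the initial positions that lead to a hole form a null set. The map $(p,\theta)\mapsto(p,\theta_0)$ preserves measure, so Fubini's theorem proves (c). ∎

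### 5.2 A rectified PI-like controller for noisy readings

The slope of $\Phi$ is unbounded, so (3) cannot tolerate additive noise indefinitely. Suppose that the reading is $y=\varepsilon+\nu$, with continuous noise $\nu$. We then use

$$
\theta=ky+\psi,\qquad \dot\psi=\Omega\tanh(\min\{ky,0\}). \tag{11}
$$

This is the single-integrator controller of Dong and You (2020), with the integrator switched off above the desired level.

**Proposition 5.** *Let Assumptions 1 and 3 hold, and let $U$ have no holes. Suppose that $k|\nu|\le\bar d$ and $\beta=\bar d+\arcsin(\bar w/v)<\pi/4$. There are constants $\Omega_0$ and $C$, depending only on $F$, $U$ and $v$, with the following property. For all $\Omega\ge\Omega_0$ and $\delta>0$, there is a $k_0$ such that, for $k\ge k_0$, every solution of (1) and (11) with $\varepsilon(0)\ge\delta$ eventually satisfies $|\varepsilon|\le C/k$ and circulates clockwise along $\partial U$ forever.*

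For $\bar d>0$ and noise of a sufficiently small amplitude $\bar\nu$, the choice $k=\bar d/\bar\nu$ gives an error of order $\bar\nu$.

**Proof.** Let $N$ be a collar of $\partial U$ formed by the gradient lines between the levels $\varepsilon=\pm\delta_0$. Take $\delta_0$ so small that $N$ contains $U\cap\{\varepsilon\le\delta_0\}$. Choose $\Omega_0$ with $|\dot\tau|\le\Omega_0/2$ in $N$.

Let $\ell(t)$ be the lifted clockwise arclength of the projection of $p(t)$ to $\partial U$ along gradient lines, and let $L$ be the length of $\partial U$. Then $\dot\ell$ equals $(J\mathbf n)'\dot p$ times a positive continuous function of $p$. Up to a constant, $\tau+2\pi\ell/L$ is a single-valued continuous function on $N$, so its oscillation is at most some $C_1$. Shrinking $N$ preserves these bounds, so we may assume $\delta_0\le\delta$.

Put $\xi=k\varepsilon+\psi-\tau$. The velocity has argument $\tau+\xi+\tilde d$ with $|\tilde d|\le\beta$, so (8) gives

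$$
\dot\xi=-k\|\dot p\|\,\|\nabla F\|\sin(\xi+\tilde d)+\dot\psi-\dot\tau.
$$

For large $k$, and modulo $2\pi$, we thus have $\dot\xi\le-1$ on $[\pi/4,3\pi/4]$ and $\dot\xi\ge1$ on $[5\pi/4,7\pi/4]$. Call the vehicle *locked* if $|\xi|\le\pi/4$ modulo $2\pi$. A locked vehicle stays locked while it is in $N$, and $\dot\ell$ is then bounded below by a positive constant.

Consider a time interval in $N$ on which the vehicle is never locked. There $\xi$ varies by less than $2\pi$, and $\dot\ell<0$ except during a time of at most $\pi/2$. So $\xi+\tau$ drops by at most a constant independent of $k$.

While $k\varepsilon\ge1$, the integrator $\psi$ is constant. By Lemma 2 with $\Theta=k\varepsilon+\psi$, there is a first time $t_2$ with $k\varepsilon=1$. Let $t_1$ be the last earlier time with $\varepsilon=\delta_0$. On $[t_1,t_2]$ the vehicle is in $N$, and $\xi+\tau$ drops by $k\delta_0-1$. For large $k$, it is therefore locked at $t_2$.

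Two estimates hold after $t_2$, as long as the vehicle is in $N$. On an interval where $k\varepsilon\ge1$, $\psi$ is constant and $\tau$ rises by at most $C_1$. On an interval where $k\varepsilon\le-2$, we have $\dot\psi\le-\Omega/2$, so $\tau-\psi$ is nondecreasing. Since $k\varepsilon=\xi+\tau-\psi$, we obtain

$$
-2-\pi/2\le k\varepsilon\le1+\pi/2+C_1.
$$

For large $k$, the vehicle thus never leaves $N$. It stays locked, and $\ell\to\infty$. ∎

## 6 Extension to Other Vehicles

In a rough field $\dot\varepsilon$ need not exist, so a Dubins vehicle cannot use the derivative of (3). However, (4) leaves room for a steering error. We exploit it with a barrier of the kind used in funnel control (Ilchmann et al. 2002). Choose $\bar d>0$ satisfying (4) and set

$$
\omega=\dot\sigma=G(e),\qquad e=\Phi(\varepsilon)-\sigma,\qquad G(e)=e\exp\frac1{\bar d-|e|},\qquad e(0)=0, \tag{12}
$$

on the domain $|e|<\bar d$. This controller has one state and measures only the concentration.

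**Proposition 6.** *Let Assumption 1 hold and let $F$ be locally Hölder continuous. Then every maximal solution of the Dubins vehicle under (12) is a run. Hence Propositions 1 and 2 apply to it.*

**Proof.** The difference $\theta_0=\theta-\sigma$ is constant, so (3) holds with $d=-e$. Suppose that $T<\infty$ and that $p(t)$ tends to a point of $U$. Then $\Phi(\varepsilon(t))$ is Hölder on $[0,T]$, with some exponent $H\le1$ and constant $C$.

Assume that $\sup|e|=\bar d$. For each small $\eta>0$, there is an interval, of length $\Delta$ say, on which $|e|\ge\bar d-2\eta$ and $|e|$ rises from $\bar d-2\eta$ to $\bar d-\eta$. Since $\Phi(\varepsilon)=e+\sigma$,

$$
\eta+\Delta\,G(\bar d-2\eta)\le C\Delta^H.
$$

Thus $\Delta\ge(\eta/C)^{1/H}$ and $G(\bar d-2\eta)\le C(\eta/C)^{1-1/H}$. The latter is false for small $\eta$.

Hence $\sup|e|<\bar d$, and the state stays in a compact subset of its domain. This contradicts the maximality of $T$. ∎

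A double-integrator vehicle with velocity $\mathbf v$ relative to the medium, $\|\mathbf v(0)\|=v$ and $\dot{\mathbf v}=\omega J\mathbf v$ has the same paths as the Dubins vehicle. A rigidly translating field $F(p-c(t))$ with $c\in C^1$ is also covered, by replacing $w$ with $w-\dot c$ in (1) and (4).

## 7 Conclusion

From inside a bounded region above the desired level, one static concentration feedback exactly tracks a whole contour of every Hölder field, under any current uniformly slower than the vehicle. Local extrema, saddles and plateaus cannot trap the vehicle, because its path cannot close. In rough fields we do not control which contour is selected when the region has holes. That question, prescribed limits on the turning rate, and deforming fields remain open.

## Appendix. Proof of Proposition 2

The idea is as follows. The heading diverges, so the path contains a spiral with many turns. If the path missed part of the contour, almost all consecutive turns would be separated by the complement of $U$. Assumption 2 leaves no room for that.

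Let $p:[a,b]\to\mathbb C$ be an injective $C^1$ path with $\dot p\ne0$, and let $\chi$ be a continuous argument of $\dot p$. The quotient $(p(t)-p(s))/(t-s)$ extends to a continuous nonvanishing function on the triangle $a\le s\le t\le b$. As in Hopf (1935), it has a continuous argument $\alpha(s,t)$ with $\alpha(t,t)=\chi(t)$. We call $\alpha$ the *secant angle*.

**Lemma 3.** *For each $y$ between $\chi(a)$ and $\chi(b)$, there is a $t\in[a,b]$ such that $|\chi(t)-y|\le\pi$ and either $\alpha(a,t)=y$ or $\alpha(t,b)=y$.*

**Proof.** The number $y$ lies between $\alpha(a,a)$ and $\alpha(a,b)$, or between $\alpha(a,b)$ and $\alpha(b,b)$. Replacing $p(t)$ with $-p(-t)$ exchanges the two cases, so we consider the first. Let $t$ be the first time with $\alpha(a,t)=y$. If $t=a$, we are done. Otherwise, define

$$
\zeta(s)=\ln|p(s)-p(a)|+i\alpha(a,s),\qquad a<s\le t.
$$

This path is injective and $C^1$, with $\dot\zeta=\dot p/(p-p(a))$. So $\chi(s)-\alpha(a,s)$ is a continuous argument of $\dot\zeta$, and it tends to $0$ as $s\downarrow a$. In particular, $\operatorname{Re}\zeta$ initially increases strictly from $-\infty$. We can therefore choose $s_0\in(a,t)$ such that

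$$
|\chi(s_0)-\alpha(a,s_0)|<\pi/2,\qquad \operatorname{Re}\zeta(s)>\operatorname{Re}\zeta(s_0)\quad\text{for }s\in(s_0,t].
$$

Let $\tilde\alpha$ be the secant angle of $\zeta$ on $[s_0,t]$, normalized by $\tilde\alpha(s,s)=\chi(s)-\alpha(a,s)$. By the choice of $s_0$, the function $\tilde\alpha(s_0,\cdot)$ never reaches $\pm\pi/2$. Hence $|\tilde\alpha(s_0,t)|<\pi/2$.

By the choice of $t$, we have $\operatorname{Im}\zeta(s)\ne\operatorname{Im}\zeta(t)$ for $s<t$. So $\tilde\alpha(\cdot,t)$ avoids $\pi\mathbb Z$ on $[s_0,t)$. It follows that $|\chi(t)-y|=|\tilde\alpha(t,t)|\le\pi$. ∎

**Lemma 4.** *Let $E$ be a closed, connected, unbounded set that contains $p(a)$ and $p(b)$ and misses $p((a,b))$. Let $t,\tilde t\in(a,b)$. If $\alpha(a,t)-\alpha(a,\tilde t)$ or $\alpha(t,b)-\alpha(\tilde t,b)$ is a nonzero multiple of $2\pi$, then the open segment between $p(t)$ and $p(\tilde t)$ meets $E$.*

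**Proof.** Since $E$ is connected and unbounded, every closed curve in $\mathbb C\setminus E$ has winding number zero about $p(a)$. So $z-p(a)$ has a continuous argument $A(z)$ on $\mathbb C\setminus E$, and $\alpha(a,\cdot)-A(p(\cdot))$ is constant on $(a,b)$.

In the first case, $p(t)$ and $p(\tilde t)$ lie on one open half-line from $p(a)$. If the segment between them missed $E$, then $A$ would be constant on it. This would give $\alpha(a,t)=\alpha(a,\tilde t)$, a contradiction. The second case is the same, with $p(b)-z$ in place of $z-p(a)$. ∎

**Proof of Proposition 2.** Consider a run. By Proposition 1 and (5), it is injective and $|\chi(t)|\to\infty$ as $t\to T$. The set $\Lambda\subset\partial U$ is nonempty, compact and connected. It therefore lies in one component $K$ of $\mathbb R^2\setminus U$, and $\Lambda\subset\partial K$.

In Steps 1–3 we suppose that some $x\in\partial K$ is not in $\Lambda$, and derive a contradiction.

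*Step 1: a barrier.* Take a disc about $x$ that misses $\Lambda$, and a point $\tilde x\in U$ in this disc. Let $S$ be the union of the following pieces:

- the segment $[x,\tilde x]$;
- a polygonal line in $U$ from $\tilde x$ to $p(0)$;
- if $K$ is bounded, a polygonal line in the connected open set $\mathbb R^2\setminus K$ that starts at $\tilde x$ and ends with a half-line.

The set $S$ is closed and misses $\Lambda$, so there is a last time $a<T$ with $p(a)\in S$.

Let $b$ be the first time after $a$ at which $\operatorname{dist}(p,K)$ falls to a given small positive value. As this value tends to zero, $b\to T$. Let $x_*$ be a point of $K$ nearest to $p(b)$. By the choice of $b$, the segment $[p(b),x_*]$ misses $p([a,b))$.

Under Assumption 2(b), put $K_*=K$. Otherwise Assumption 2(a) holds, and we let $K_*$ be a polygonal line in $K$ from $x$ to $x_*$ with at most $m$ edges. If $K$ is unbounded, we add to this line a fixed polygonal line in $K$ that starts at $x$ and ends with a half-line.

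In both cases,

$$
E=S\cup K_*\cup[p(b),x_*]
$$

satisfies the hypotheses of Lemma 4. It consists of at most $m_0$ segments and half-lines, together with $K$ in case (b). The number $m_0$ does not depend on $b$.

*Step 2: points on two half-lines.* Choose $y_0\in[0,2\pi)$ such that $h(y_0)$ is parallel to none of these straight pieces, and such that no $y_j=y_0+2\pi j$ equals $\chi(a)$, $\chi(b)$ or $\alpha(a,b)$. Let $I$ be the set of integers $j$ for which $y_j$ lies between $\chi(a)$ and $\chi(b)$. Since $|\chi(b)|\to\infty$, the set $\{|j|:j\in I\}$ contains all integers in an interval $[j_0,j_1]$, with $j_0$ fixed and $j_1\to\infty$ as $b\to T$.

For each $j\in I$, Lemma 3 gives a time $t_j$, which lies in $(a,b)$ by the choice of $y_0$. Put $x_j=p(t_j)$. Say that $j$ is of the first type if $\alpha(a,t_j)=y_j$, and of the second type otherwise. Points of the same type are distinct and lie on one half-line parallel to $h(y_0)$, issuing from $p(a)$ or $p(b)$ respectively.

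By Lemma 3 and (5), $|\Phi(\varepsilon(x_j))|\le2\pi|j|+C_0$ with $C_0=4\pi+|\theta_0|$. Hence

$$
\operatorname{dist}(x_j,\partial U)\ge r(2\pi|j|+C_0). \tag{13}
$$

*Step 3: counting the gaps.* Order the points of each type along their half-line, and call the open segments between neighbours *gaps*. By Lemma 4, every gap meets $E$. Each straight piece of $E$ meets at most one gap of each type.

In case (a), this gives $|I|\le2(m_0+1)$, which fails as $b\to T$.

In case (b), all but at most $2(m_0+1)$ of the points $x_j$ are followed by a gap that meets $K$. Such a gap has length at least $\operatorname{dist}(x_j,\partial U)$. The gaps of each type have total length at most $\operatorname{diam}U$, and each exceptional point is within $\operatorname{diam}U$ of $\partial U$. By (13),

$$
\sum_{j=j_0}^{j_1}r(2\pi j+C_0)\le2(m_0+2)\operatorname{diam}U.
$$

Since $r$ is nonincreasing and has a divergent integral, this also fails as $b\to T$. Thus $\Lambda=\partial K$.

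*Step 4: the run is complete.* Suppose that $T<\infty$. Then $\partial K=\Lambda$ is a single point $c$, which forces $K=\{c\}$. Assumption 2(a) excludes this, so Assumption 2(b) holds.

Since $p(t)\to c\ne p(0)$, the secant angle $\alpha(0,t)$ is bounded on $[0,T)$. Fix $j_0$ with $2\pi j_0>\sup|\alpha(0,\cdot)|$, and fix $j_1>j_0$. For $b$ close to $T$, apply Lemma 3 on $[0,b]$ to the values $\pm2\pi j$ with $j_0\le j\le j_1$, taking the sign of $\chi(b)$. By the choice of $j_0$, we obtain distinct times $t_j$ with $\alpha(t_j,b)=\pm2\pi j$. The points $x_j=p(t_j)$ again satisfy (13).

Arrange these times in increasing order. From one time $t_j$ to the next, the argument of $p(b)-p(t)$ changes by at least $2\pi$. So the path crosses the half-line from $p(b)$ opposite to $x_j$, and travels at least $\|x_j-p(b)\|$. The same bound holds from the last of these times to $b$. Therefore

$$
2vT\ge\sum_{j=j_0}^{j_1}\|x_j-p(b)\|\ge\sum_{j=j_0}^{j_1}\big(r(2\pi j+C_0)-\|p(b)-c\|\big).
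$$

Letting $b\to T$ and then $j_1\to\infty$ contradicts Assumption 2(b). Hence $T=\infty$, and (2) holds. ∎
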